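# WHEN THE MARGIN CAN ONLY FALL: A SHORT PROOF OF THE RECOVERABILITY BOUNDARY IN WORLD MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An encoder trained together with a predictor can abandon a feature that planning needs. When can a bounded correction bring that feature back? Anonymous (2026) answers this question exactly for a two-mode model, by classifying the orbits of the strongest correction and then applying a comparison theorem for cooperative systems. We prove the same theorem, under the same hypotheses, without either step. The function that defines the boundary is nonincreasing under every admissible correction and constant under the strongest one. It is also a difference of two nonnegative terms, and each half of the theorem follows by discarding one of them. The argument uses one-variable calculus, needs no separate treatment of the critical case, and gives explicit rates on both sides.

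## 1 INTRODUCTION

A world model learns to predict a feature only as fast as its encoder represents that feature. The encoder, in turn, favors features that are already well predicted. The main theorem of Anonymous (2026, Theorem 4.3) locates the point at which this loop defeats every intervention of strength at most $U$. Recovery is possible exactly when an explicit function $\Phi$ of the initial state is positive. We call $\Phi$ the *margin*.

The theorem makes a claim about all measurable interventions, whereas the orbits are explicit for constant ones. The original proof therefore analyzes the constant intervention $U$ first, and then compares every other trajectory with that one.

We instead follow the margin along the given trajectory. If $v$ is the intervention, $p$ the share of the representation held by the decision feature, and $\eta_P$ the predictor's learning rate, then

$$\dot\Phi=-4\eta_P\,p\,(U-v). \tag{1}$$

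Unused strength costs margin, and no admissible intervention restores it. A nonpositive margin keeps the predictor error high forever, which forces the share to zero. A conserved positive margin keeps the share away from zero, which forces the error to zero.

**Contributions.**

- **A shorter proof at full strength.** We derive the exact boundary from Eq. (1), for all admissible measurable interventions and including zero margin. The complete proof is Section 8.1, and it uses no result of the source paper.
- **Rates from the same argument.** The share is $O(1/t)$ on the failing side, uniformly over interventions. The error decays exponentially on the recovering side.
- **Two consequences for protection.** We identify the largest share that a bounded intervention can maintain, and we show that a positive margin suffices for recovery even when the nuisance predictor is not yet fitted.

## 2 Related Work

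**Encoder–predictor dynamics.** Tian et al. (2021) describe collapse basins for jointly trained encoders and predictors. The model and theorem treated here are due to Anonymous (2026), whose Section 8.3 is the only earlier proof we know. Our $\Phi$ is, up to an additive constant, the quantity shown there to be conserved when $v=U$. The lower bound on the share in our recovery argument also appears there, where it is used up to a first crossing time. We use the function under every intervention, and the lower bound for all time.

**First integrals under variable control.** The expression $y-b\log y$ is familiar from the first integrals of predator–prey and epidemic models (Volterra, 1926; Kermack & McKendrick, 1927). The closest precedents for our method concern the controlled SIR epidemic. Bliman et al. (2020, Lemma 1 and Remark 2) differentiate the first integral of an extreme control along an arbitrary control and obtain a signed identity analogous to Eq. (1). Freddi & Goreac (2023, Theorem 3.2) use an inequality of this kind to give an elementary description of the states from which an infection cap can be respected. Our Corollary 5.1 follows the same pattern.

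**Barrier certificates.** Excluding a region by means of a function that is monotone under all inputs is a standard technique in safety verification (Prajna et al., 2007). We claim no novelty for the technique. Our contribution is to show that it removes both the orbit classification and the comparison argument from the recoverability theorem.

## 3 PROBLEM SETUP

One decision mode and one nuisance mode divide a unit representation budget. Let $p$ be the decision share and $r=p/(1-p)$ the ratio of the two shares, so that $p=r/(1+r)$. Let $y$ and $z$ be the squared errors of the decision and nuisance predictors. Given learning rates $\eta_E,\eta_P>0$ and a selection advantage $a\in\mathbb R$, the model is

$$\frac{d}{dt}\log r=4\eta_E\,(a+v+z-y),\qquad \dot y=-4\eta_P\,p\,y,\qquad \dot z=-4\eta_P\,(1-p)\,z, \tag{2}$$

with initial values $r_0,y_0>0$ and $z_0\ge0$. An intervention $v$ is *admissible* if it is measurable and $0\le v(t)\le U$ almost everywhere.

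Solutions are locally absolutely continuous, and differential identities hold almost everywhere. The last two equations give $0<y\le y_0$ and $0\le z\le z_0$, so $\log r$ has bounded derivative. The solution therefore exists for all $t\ge0$ and satisfies $0<r(t)<\infty$. If $z_0=0$, then $z\equiv0$.

Put $b=a+U$ and $c=\eta_P/\eta_E$. For $b>0$, define

$$\Psi_b(y)=y-b-b\log\frac yb,\qquad \Phi=c\log(1+r)-\Psi_b(y). \tag{3}$$

We have $\Psi_b(b)=0$, and $\Psi_b\ge0$ because $\log x\le x-1$. We write $\Phi_0$ for the initial margin and set $p_*=1-e^{-\Phi_0/c}$.

## 4 HOW THE MARGIN DECIDES RECOVERY

The following statement is Theorem 4.3 of Anonymous (2026), with the bounds (4) and (5) added.

**Theorem 4.1** (Recoverability boundary, with rates)**.** *Let $r_0>0$, $z_0=0$, and $y_0>b>0$.*

*(i) If $\Phi_0\le0$, then under any admissible intervention $r(t)\to0$ and $y(t)$ converges to a limit $y_\infty\ge b$. Moreover,*

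$$p(t)\le\frac{\log(y_0/b)}{4\eta_P\,t}\qquad\text{for all }t>0. \tag{4}$$

*(ii) If $\Phi_0>0$, then under $v\equiv U$ we have $r(t)\to\infty$ and $y(t)\to0$. Moreover,*

$$p(t)\ge p_*>0,\qquad y(t)\le y_0e^{-4\eta_Pp_*t}\qquad\text{for all }t\ge0. \tag{5}$$

**Remark (why the critical case needs no extra work).** On the line $y=b$, the margin equals $c\log(1+r)$, which is strictly positive. A trajectory that starts with zero margin is thus barred from this line for the same reason as one that starts with negative margin.

**Remark (what the proof removes).** The original proof treats three signs of $\Phi_0$ separately, shows that $y$ crosses $b$ in finite time when $\Phi_0>0$, and identifies limits through two arguments by contradiction. It then introduces the cumulative share as a new state variable, checks that the resulting system is cooperative, and invokes the comparison theorem for cooperative Carathéodory systems. Section 8.1 keeps only the opening differentiation, carried out with $v$ in place of $U$. One direct estimate for each half of the theorem replaces the rest.

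## 5 PROTECTING A SHARE WITH BOUNDED STRENGTH

The sign of the margin decides whether recovery is possible. Its size decides how much of the representation can be kept along the way.

**Corollary 5.1** (Largest protectable share)**.** *Under the hypotheses of Theorem 4.1, let $\tau\in(0,1)$. Some admissible intervention keeps $p(t)\ge\tau$ for all $t\ge0$ if and only if $\tau\le p_*$.*

**Remark (acting before the threshold).** The protection rule of Anonymous (2026, Theorem 5.1) is idle until $p=\tau$ and then applies the least correction that stops the decline. That correction may exceed $U$. Corollary 5.1 describes what can be achieved within the cap when earlier action is allowed.

An unfitted nuisance predictor enters the first equation of (2) exactly as extra intervention does. Both halves of the argument therefore survive as sufficient conditions.

**Corollary 5.2** (Unfitted nuisance)**.** *Let $r_0>0$, $z_0\ge0$, and $y_0>b>0$, and put $b_+=b+z_0$.*

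*(i) If $y_0>b_+$ and $c\log(1+r_0)\le\Psi_{b_+}(y_0)$, then $r(t)\to0$ and $y(t)\to y_\infty\ge b_+$ under any admissible intervention.*

*(ii) If $\Phi_0>0$, then all conclusions of Theorem 4.1(ii) hold.*

**Remark (scope).** With strict inequality, part (i) is Eq. (30) of Anonymous (2026). For $z_0>0$ the two conditions leave a gap, and we do not claim an exact boundary there.

## 6 A Worked Example

Take $a=0$, $U=1$, $\eta_E=\eta_P$, $r_0=1$, $y_0=2$, and $z_0=0$. Then $b=c=1$ and $\Phi_0=2\log2-1>0$.

**Immediate intervention recovers the feature.** Under $v\equiv1$, the share starts at $1/2$, never falls below $p_*=1-e/4\approx0.32$, and tends to one. By Corollary 5.1, no admissible intervention has a higher floor.

**Waiting for the threshold exceeds the cap.** While $v=0$, Eq. (2) conserves $\log(1+r)-y$, so $y>2-\log2>1$. The share therefore falls to any prescribed $\tau<1/2$. Stopping it there requires $v\ge y>U$. Thus every threshold $\tau\le p_*$ can be protected, but not by a rule that waits until the threshold is reached.

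## 7 Conclusion

The recoverability boundary follows from one monotone quantity. A nonpositive margin bounds the predictor error from below, while a conserved positive margin bounds the decision share from below. The predictor equation turns each bound into a decay estimate for the other variable. These results concern the two-mode population model, and they leave open the exact boundary when both predictors are still learning.

# 8 Proofs

## 8.1 The recoverability boundary

**Proof of Theorem 4.1.** By Eq. (2) and the chain rule,

$$\frac{d}{dt}\,c\log(1+r)=4\eta_P\,p\,(a+v+z-y),\qquad \frac{d}{dt}\,\Psi_b(y)=4\eta_P\,p\,(b-y). \tag{6}$$

Since $z\equiv0$ and $b=a+U$, subtraction gives $\dot\Phi=-4\eta_Pp\,(U-v)$. As $\Phi$ is locally absolutely continuous, it is nonincreasing for every admissible $v$ and constant for $v\equiv U$.

*(i)* If $\Phi_0\le0$, then at all times

$$\Psi_b(y)\ge c\log(1+r)>0.$$

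Hence $y$ never equals $b$. Since $y$ is continuous, decreasing, and starts above $b$, it stays above $b$ and has a limit $y_\infty\ge b$. It follows that $a+v-y\le b-y<0$, so $r$ and $p$ decrease. Therefore

$$4\eta_P\,t\,p(t)\le4\eta_P\int_0^tp(s)\,ds=\log\frac{y_0}{y(t)}\le\log\frac{y_0}{b}.$$

This is (4), and it gives $r=p/(1-p)\to0$.

*(ii)* If $\Phi_0>0$ and $v\equiv U$, then at all times

$$c\log(1+r)=\Phi_0+\Psi_b(y)\ge\Phi_0.$$

Hence $p=1-(1+r)^{-1}\ge p_*>0$, and the equation for $y$ gives $y(t)\le y_0e^{-4\eta_Pp_*t}\to0$. Consequently $\frac{d}{dt}\log r=4\eta_E(b-y)\to4\eta_Eb>0$, so $r\to\infty$. □

## 8.2 Consequences for protection

**Proof of Corollary 5.1.** If $\tau\le p_*$, then $\Phi_0>0$, and $v\equiv U$ suffices by (5). Conversely, suppose that an admissible intervention keeps $p\ge\tau$. Then $y(t)\le y_0e^{-4\eta_P\tau t}$, so $y(T)=b$ for some $T>0$. Since the margin is nonincreasing,

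$$c\log(1+r(T))=\Phi(T)\le\Phi_0.$$

Thus $\tau\le p(T)\le p_*$. □

**Proof of Corollary 5.2.** For (i), the pair $(r,y)$ solves the system with zero nuisance error and intervention $v+z$, which lies in $[0,U+z_0]$. Theorem 4.1(i) with cap $U+z_0$ gives the claim.

For (ii), Eq. (6) with $v\equiv U$ gives $\dot\Phi=4\eta_Ppz\ge0$. Hence $c\log(1+r)\ge\Phi\ge\Phi_0$, and (5) follows as before. Finally, $\frac{d}{dt}\log r\ge4\eta_E(b-y)\to4\eta_Eb>0$, so $r\to\infty$. □
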